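# A Sharp Fixed-Point Theorem for Greedy Multi-Step Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy multi-step value iteration backs up the largest of the first $N$ bootstrapped returns of a sampled trajectory. It was introduced with the theorem that its fixed point is $Q^*$ under every behavior policy. This is true in deterministic MDPs and false in general. We prove the sharp form of the theorem. Over all MDPs whose one-step Bellman noise has standard deviation at most $\sigma$, and all behavior policies, the worst distance from the fixed point to $Q^*$ is

$$\frac{\sigma}{2(1-\gamma)}\sqrt{\ln\frac{1-\gamma^N}{1-\gamma}+O(1)}.$$

The result extends to any set of step sizes, any batch size and any number of behavior policies, so it also covers sampled forms of the later Highway Optimality Operator. We characterize the MDPs in which the original claim holds, determine the effect of bounded noise, and find the worst loss of the greedy policy up to a constant factor. Finally, we give two modifications that keep the maximum inside the expectation and converge to $Q^*$ in stochastic MDPs.

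## 1 Introduction

Multi-step returns move reward information quickly, but on off-policy data they inherit the mistakes of the behavior policy. The paper *Greedy Multi-Step Off-Policy Reinforcement Learning*, cited below as [GM], lets each trajectory choose the step size with the largest return. Its main result (Theorem 1) states that the resulting operator has fixed point $Q^*$ for all behavior policies and all maximal step sizes $N$. The proof establishes only that the fixed point is at least $Q^*$. In a stochastic MDP the maximum also selects lucky outcomes, and the inequality can be strict.

Later work avoids this difficulty. Wang et al. (2021) restrict the pathwise maximum to deterministic MDPs. For stochastic MDPs, they and Wang et al. (2024) maximize over *expected* returns, which gives the fixed point $Q^*$. These theorems cover two extremes: no noise, or infinitely many trajectories per backup. Between them, Abraham et al. (2026) bound spurious violations of sampled multi-step inequalities, and Ghanem & Ghogho (2026) bound the fixed-point error of an expectile backup with a fixed step size. We know of no earlier result that determines the fixed-point error of the greedy choice of step size.

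The standard argument is far from sharp here. Put $h_N=(1-\gamma^N)/(1-\gamma)$. By Doob's inequality, one backup of $Q^*$ overshoots by at most $2\sigma\sqrt{h_N}$. Contraction then bounds the fixed-point error by $2\sigma\sqrt{h_N}/(1-\gamma)$.

Our main theorem replaces $2\sqrt{h_N}$ by $\frac12\sqrt{\ln h_N+5}$. It also shows that neither the logarithm nor the constant $\frac12$ can be improved, even when the behavior is optimal. For $N=\infty$ and $\gamma\to1$, the batch size that guarantees fixed-point error $\eta$ is therefore

$$(1+o(1))\,\frac{\sigma^2}{4\eta^2(1-\gamma)^2}\ln\frac1{1-\gamma},$$

whereas the standard argument asks for order $\sigma^2\eta^{-2}(1-\gamma)^{-3}$.

The reason is that overestimation limits itself. Once values are inflated by $b$, each further step before bootstrapping gives up $(1-\gamma)b$ through discounting. A lucky trajectory must overcome this drift. A martingale inequality measures how much it can gain, and the same inequality gives the convergence of our two modifications. The paper is theoretical and reports no experiments.

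## 2 Preliminaries

### 2.1 Markov Decision Processes

We consider MDPs with finite state and action spaces, bounded random rewards and discount factor $\gamma\in(0,1)$. We write $\|\cdot\|$ for the supremum norm, $V_q(s)=\max_a q(s,a)$, $V^*=V_{Q^*}$ and $h_n=\sum_{t<n}\gamma^t$. The action gap is $\Delta(s,a)=V^*(s)-Q^*(s,a)\ge0$.

A transition $(s,a,r,s')$ has *Bellman noise* and *TD error*

$$\varepsilon=r+\gamma V^*(s')-Q^*(s,a),\qquad \delta=r+\gamma V^*(s')-V^*(s)=\varepsilon-\Delta(s,a).$$

The Bellman equation says that $\mathbb E[\varepsilon\mid s,a]=0$. The MDP has *noise at most $\sigma$* if $\mathbb E[\varepsilon^2\mid s,a]\le\sigma^2$ for every pair.

A behavior distribution $\mathcal P$ is a distribution over policies, which may depend on the history. A trajectory $\tau$ from $(s,a)$ starts with $(s_0,a_0)=(s,a)$ and then follows a policy drawn from $\mathcal P$. We call $\mathcal P$ *optimal* if its policies take only actions of zero gap. The $n$-step return is

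$$G^n_q(\tau)=\sum_{t=0}^{n-1}\gamma^tr_t+\gamma^nV_q(s_n).$$

For a constant $b$, telescoping gives the standard decomposition (see, e.g., Ghanem & Ghogho, 2026)

$$G^n_{Q^*+b}(\tau)=Q^*(s,a)+\varepsilon_0+\sum_{t=1}^{n-1}\gamma^t\delta_t+\gamma^nb. \tag{1}$$

### 2.2 Value Iteration

**Fixed Step Size.** Let $\mathcal B^n_{\mathcal P}q=\mathbb E\,G^n_q$. The case $n=1$ is the Bellman optimality operator $\mathcal B^1$. For $n\ge2$, the gaps hidden in eq. 1 cause underestimation.

**Maximum Inside the Expectation.** The operator of [GM] is $\mathcal G^N_{\mathcal P}q=\mathbb E\max_{n\le N}G^n_q$. Related pathwise maxima were used by Wright et al. (2013) and He et al. (2017). Maximizing over noisy estimates is a familiar source of overestimation (Thrun & Schwartz, 1993).

For an example, take one state, one action and fair $\pm1$ rewards. Then $Q^*=0$, but

$$\mathcal G^2_{\mathcal P}Q^*=\gamma\,\mathbb E\max(0,r_1)=\gamma/2.$$

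Thus Theorem 1 of [GM] cannot hold as stated.

**Maximum Outside the Expectation.** The Highway Optimality Operator (Wang et al., 2024) is $\max_\pi\max_n\mathcal B^n_\pi q$, where $\pi$ ranges over finitely many behavior policies and $n$ over a set containing 1. It has fixed point $Q^*$. So do the Greedy-Step operator of Wang et al. (2021) and the earlier optimal-stopping scheme of Bertsekas & Yu (2012).

## 3 Greedy Multi-Step Value Iteration with Finite Batches

We study a family that connects the two placements of the maximum. Fix:

- a finite or infinite set of step sizes $\mathcal N=\{1=n_0<n_1<\cdots\}$ with at least two elements;
- behavior distributions $\mathcal P_1,\dots,\mathcal P_K$;
- a batch size $m\ge1$.

From $(s,a)$, draw independent trajectories $\tau^{i,l}$ under $\mathcal P_i$, for $i\le K$ and $l\le m$. Define

$$(\mathcal Gq)(s,a)=\mathbb E\Big[\max_{i\le K}\ \sup_{n\in\mathcal N}\ \frac1m\sum_{l=1}^mG^n_q(\tau^{i,l})\Big]. \tag{2}$$

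The choice $K=m=1$, $\mathcal N=\{1,\dots,N\}$ gives $\mathcal G^N_{\mathcal P}$. If each $\mathcal P_i$ is a single policy, the limit $m\to\infty$ gives the Highway Optimality Operator.

The set $\mathcal N$ enters our results through one number. For $j\ge1$, call the times $n_{j-1}\le t<n_j$ *block $j$*. Put $A_0=0$ and

$$A_j=\sum_{t=1}^{n_j-1}\gamma^t,\qquad v_j=\sum_{t\in\text{block }j}\gamma^{2t},\qquad \Lambda=\sum_{j\ge1}\frac{v_j}{A_j}. \tag{3}$$

Each term of $\Lambda$ compares the variance added by one more step size with the drift accumulated up to it. The drift comes from the identity

$$\gamma^{n_j}b=\gamma b-(1-\gamma)b\,A_j. \tag{4}$$

We also consider two modifications of eq. 2.

**Penalized Backup.** The map $q\mapsto\mathcal G(q+b)-b$ amounts to subtracting $(1-\gamma)b$ from every reward.

**Centered Backup.** For $K=1$, let $\mathcal C$ be the operator in eq. 2 with $G^n_q$ replaced by

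$$\widetilde G^n_q(\tau)=\mathcal B^1q(s_0,a_0)+\sum_{t=1}^{n-1}\gamma^t\big[\mathcal B^1q(s_t,a_t)-V_q(s_t)\big]. \tag{5}$$

This return has the same mean as $G^n_q$, and equals it in deterministic MDPs. It requires the table $\mathcal B^1q$ but no behavior probabilities. Subtracting a martingale before maximizing in hindsight is the idea of Rogers (2002) and Haugh & Kogan (2004). Pan & Schölkopf (2024) separate transition luck from off-policy returns in a similar way.

## 4 Theoretical Analysis

We first locate the fixed point of $\mathcal G$ and then study the speed of the two modifications. Theorem 1 is proved in this section. The other proofs are in Appendix A.

### 4.1 Convergence

The first lemma contains the part of the argument of [GM] that holds in every MDP.

**Lemma 1** *(contraction) The operator $\mathcal G$ is a monotone $\gamma$-contraction, and $\mathcal Gq\ge\mathcal B^n_{\mathcal P_i}q$ for all $i$ and $n\in\mathcal N$. Its fixed point $\widehat Q$ satisfies $\widehat Q\ge Q^*$. If $\mathcal Gq\le q$, then $\widehat Q\le q$.*

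**Lemma 2** *(maximum of a martingale with drift) Let $(\zeta_t)_{t\ge1}$ be martingale differences with conditional variances at most $\omega^2$. Put $W_j=\sum_{t=1}^{n_j-1}\gamma^t\zeta_t$. For every $c>0$,*

$$\mathbb E\sup_{j\ge0}\,(W_j-cA_j)\le\frac{\omega^2\Lambda}{4c}+\frac{\omega^4(\Lambda+1)}{4c^3}.$$

**Lemma 3** *(size of $\Lambda$) If $\mathcal N=\{1,\dots,N\}$ with $2\le N\le\infty$, then $\ln h_N-1\le\Lambda\le\ln h_{N-1}+1$.*

For undiscounted i.i.d. increments, Kingman (1962) bounds the corresponding maximum by $\omega^2/(2c)$, with no logarithm. In an MDP the law of the noise can change along the trajectory. The martingale tail bound of Dubins & Savage (1965) applies in that situation, but integrating it loses the leading constant that Lemma 2 retains.

Now put $\nu=\sigma\sqrt{K/m}$ and

$$b_-=\frac{\nu}{2(1-\gamma)}\cdot\frac{\Lambda}{\sqrt{\Lambda+8}},\qquad b_+=\frac{\nu}{2(1-\gamma)}\Big(\sqrt{\Lambda+4}+2\cdot\mathbf 1_{K>1}\Big).$$

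The ratio $b_+/b_-$ tends to 1 as $\Lambda\to\infty$. It is bounded by an absolute constant for all $\gamma\ge\frac12$, because $\Lambda\ge v_1/A_1=\gamma(1+\gamma^{n_1-1})/(1+\gamma)\ge\gamma/2$.

**Theorem 1** *(the fixed point of the greedy multi-step operator)*

1) *For every MDP with noise at most $\sigma$ and all behavior distributions,*
$$\mathcal G(Q^*+b_+)\le Q^*+b_+\qquad\text{and}\qquad Q^*\le\widehat Q\le Q^*+b_+.$$

2) *The supremum of $\|\widehat Q-Q^*\|$ over these instances is at least $b_-$. This holds already with two actions and deterministic optimal behavior.*

*In particular, for the operator $\mathcal G^N_{\mathcal P}$ of [GM] and $2\le N\le\infty$,*

$$\frac{\sigma\sqrt{(\ln h_N-9)^+}}{2(1-\gamma)}\ \le\ \sup\|\widehat Q-Q^*\|\ \le\ \frac{\sigma\sqrt{\ln h_N+5}}{2(1-\gamma)}.$$

**Proof:** If $\sigma=0$, then $\varepsilon_0=0$ and $\delta_t\le0$, so eq. 1 gives $\mathcal GQ^*=Q^*$. Assume $\sigma>0$.

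*1) Upper bound.* Let $\bar\varepsilon^i_t$ be the average Bellman noise at time $t$ in batch $i$. Condition on all histories up to and including the actions at time $t$. The $m$ terms of this average are then independent and centered. Hence $(\bar\varepsilon^i_t)_t$ are martingale differences with conditional variances at most $\sigma^2/m=\nu^2/K$.

Put $W^i_j=\sum_{t=1}^{n_j-1}\gamma^t\bar\varepsilon^i_t$ and $c_0=\frac\nu2\sqrt{\Lambda+4}$. We have $\delta_t\le\varepsilon_t$ and $(1-\gamma)b_+\ge c_0$, so eqs. 1 and 4 give

$$\mathcal G(Q^*+b_+)\le Q^*+\gamma b_++\mathbb E\max_i\bar\varepsilon^i_0+\mathbb E\max_i\sup_j\,(W^i_j-c_0A_j). \tag{6}$$

The first expectation is zero if $K=1$. Otherwise it is at most $\big(\sum_i\mathbb E(\bar\varepsilon^i_0)^2\big)^{1/2}\le\nu$.

In the second expectation, each supremum is nonnegative because of the term $j=0$. We bound the maximum over $i$ by the sum and apply Lemma 2. The result is at most

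$$\frac{\nu^2\Lambda}{4c_0}+\frac{\nu^4(\Lambda+1)}{4c_0^3}=c_0\Big[\frac{\Lambda}{\Lambda+4}+\frac{4(\Lambda+1)}{(\Lambda+4)^2}\Big]\le c_0. \tag{7}$$

The two expectations therefore sum to at most $(1-\gamma)b_+$. Thus $\mathcal G(Q^*+b_+)\le Q^*+b_+$, and Lemma 1 gives the bounds on $\widehat Q$.

*2) Lower bound.* First let $\mathcal N$ be finite, with largest element $N$. Put $x=\Lambda+8$. For $t$ in block $j$, put

$$u_j=\nu\sqrt x\,A_j,\qquad p_t=\frac{\sigma^2\gamma^{2t}}{m^2u_j^2},\qquad \lambda_j=Km\sum_{t'\in\text{block }j}p_{t'}=\frac{v_j}{xA_j^2}.$$

Since $A_j\ge t\gamma^t$ for $t$ in block $j$,

$$\lambda:=\sum_j\lambda_j\le\frac1x\sum_{t\ge1}\frac1{t^2}\le\frac2x,\qquad \sum_j\lambda_jA_j=\frac\Lambda x,\qquad C:=\sum_j\lambda_ju_j=\frac{\nu\Lambda}{\sqrt x}. \tag{8}$$

In particular, $p_t\le\frac14$.

The MDP has states $1,\dots,N$ and two actions:

- *Reset* pays 0 and moves to state 1.
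- *Continue*, at a state $t<N$ in block $j$, pays $\gamma^{-t}mu_j(I-p_t)$ and moves to $t+1$. Here $I$ is a fresh Bernoulli$(p_t)$ variable. At state $N$ it pays 0 and stays there.

All rewards have mean zero and variance at most $\sigma^2$. So $Q^*=0$, the noise is at most $\sigma$, and every policy is optimal. Let every behavior policy always continue.

The returns from all reset pairs have the same joint law. Hence $\widehat Q$ takes a common value $b\ge0$ on these pairs, and $V_{\widehat Q}\ge b$ at every state. Put $c=(1-\gamma)b$. A trajectory from a reset pair is in state $t$ at time $t$, for $1\le t\le N$. The fixed-point equation and eq. 4 give

$$c\ge\mathbb E\max_i\max_{j\ge0}\,(W^i_j-cA_j). \tag{9}$$

Call an outcome $I=1$ a *jump*. Let $P_j$ be the probability that the earliest jump among the $Km$ trajectories lies in block $j$. A union bound gives $P_j\le\lambda_j$. Considering the outcomes with exactly one jump gives $P_j\ge(1-\lambda)\lambda_j$.

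A jump in block $j$ of batch $i$ adds $u_j$ to $W^i_j$. The centering terms subtract at most $C$ in total. The maximum in eq. 9 is then at least $u_j-C-cA_j$, and it is nonnegative when there is no jump. Therefore

$$c\ge\sum_jP_j(u_j-C-cA_j)\ge(1-\lambda)C-\lambda C-\frac{c\Lambda}x.$$

Using eq. 8 and $x=\Lambda+8$, we obtain

$$c\ge\frac{x-4}{x+\Lambda}\cdot\frac{\nu\Lambda}{\sqrt x}=\frac{\nu\Lambda}{2\sqrt{\Lambda+8}},$$

which says that $b\ge b_-$.

The construction also works for any finite initial segment of $\mathcal N$, with the $\Lambda$ of that segment, because discarding step sizes only lowers the maximum in eq. 9. Letting the segment grow handles infinite $\mathcal N$.

The last display of the theorem follows from Lemma 3 and $\Lambda^2/(\Lambda+8)\ge\Lambda-8$. □

For $K=1$, noise is harmless when it cannot overcome the action gap. Call a pair *enterable* if its state is a possible successor of some pair. At each such pair, choose $u\ge0$ so that $\xi=\max(\delta,-u)$ has mean zero. Let $\sigma_+^2$ be the largest value of $\mathbb E\xi^2$ over enterable pairs.

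**Theorem 2** *(when the fixed point is exactly $Q^*$) Let $K=1$.*

1) *We have $\sigma_+\le\sigma$, and part 1 of Theorem 1 holds with $\sigma_+$ in place of $\sigma$.*

2) *Suppose $2\in\mathcal N$. Then $\widehat Q=Q^*$ for every behavior distribution if and only if $\sigma_+=0$. Equivalently, $r+\gamma V^*(s')\le V^*(s)$ almost surely at every enterable pair.*

So the refined bound vanishes on precisely those MDPs for which Theorem 1 of [GM] is true.

The lower bound in Theorem 1 uses rare, large rewards. A bound on the noise shortens the horizon inside the logarithm and leaves the leading constant unchanged.

**Theorem 3** *(bounded noise) Let $K=1$, $\mathcal N=\{1,\dots,N\}$ and $\sigma,D>0$. Put*

$$R=\max\Big\{2,\frac D{\sigma\sqrt m}\Big\},\qquad L=\min\{h_N,R\}.$$

*Over all behavior distributions and all MDPs with noise at most $\sigma$ and $|\varepsilon|\le D$ almost surely,*

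$$\sup\|\widehat Q-Q^*\|=\frac{\sigma}{2(1-\gamma)\sqrt m}\Big(\sqrt{\ln L}+O(1)\Big),$$

*where the $O(1)$ term is bounded by an absolute constant.*

One might hope that the overestimation is close to a uniform shift, which would leave the policy intact. In the worst case it costs the policy a further factor of $1/(1-\gamma)$.

**Theorem 4** *(loss of the greedy policy) Consider $\mathcal G^N_{\mathcal P}$ with $N\ge2$ and $\gamma\ge0.9$, and let $\widehat\pi$ be greedy for $\widehat Q$. Over all behavior distributions and all MDPs with noise at most $\sigma$,*

$$\frac{b_-}{8(1-\gamma)}\le\sup\|V^*-V^{\widehat\pi}\|\le\frac{b_+}{1-\gamma}.$$

### 4.2 Convergence Speed

The speed results of [GM] rely on iterates that start below $Q^*$ and stay there. Theorem 1 identifies the penalty that restores this property.

Let $\mathcal G_k$ be operators of the form in eq. 2 with a common $\mathcal N$. Their behavior distributions and batch sizes may change with $k$. Let $b_k$ be the corresponding value of $b_+$, and define the $n$-step regret of the data by

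$$\rho_k(n)=\max_{s,a}\min_i\ \mathbb E_{\mathcal P_i}\sum_{t=1}^{n-1}\gamma^t\Delta(s_t,a_t).$$

**Theorem 5** *(penalized iteration) Let $Q^{(0)}\le Q^*$ and $Q^{(k+1)}=\mathcal G_k(Q^{(k)}+b_k)-b_k$. Then $Q^{(k)}\le Q^*$ for every $k$, and the errors $d_k=\|Q^{(k)}-Q^*\|$ satisfy*

$$d_{k+1}\le\inf_{n\in\mathcal N}\big[\gamma^nd_k+(1-\gamma^n)b_k+\rho_k(n)\big].$$

*In particular, $Q^{(k)}\to Q^*$ whenever $b_k\to0$, under any sequence of behaviors.*

Since $\rho_k(1)=0$, the factor $\gamma$ is always available. If one behavior distribution is optimal, so is the factor $\gamma^n$ for every $n\in\mathcal N$.

The penalty is asymptotically the smallest possible. The contraction $q\mapsto\mathcal G(q+b)-b$ has fixed point $\widehat Q-b$. For any $b<b_-$, its iterates therefore eventually exceed $Q^*$ at some pair of some MDP with noise at most $\sigma$.

Theorem 5 reaches $Q^*$ through growing batches. The centered backup reaches it with a fixed batch. Let $\kappa$ be the largest value of $\operatorname{Var}(f(s')\mid s,a)$ over all pairs and all $f:\mathcal S\to[-1,1]$. We always have $\kappa\le1$. If every pair has a successor of probability at least $1-p$, then $\kappa\le4p$.

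**Theorem 6** *(centered iteration) The following hold in every MDP.*

1) *For every behavior distribution and every $m\ge1$, the unique fixed point of $\mathcal C$ is $Q^*$.*

2) *If $m\ge\dfrac{\kappa(\Lambda+4)}{2(1-\gamma)^2}$, then for every behavior distribution and every $q$,*
$$\|\mathcal Cq-Q^*\|\le\frac{1+\gamma}2\,\|q-Q^*\|.$$

3) *If the behavior is optimal and $q\le Q^*$, then for every $n\in\mathcal N$,*
$$\|\mathcal Cq-Q^*\|\le\max\Big\{\gamma^n,\ 2\sqrt{\frac{\kappa}{m(1-\gamma)}}\Big\}\|q-Q^*\|.$$

The batch size in part 2 depends neither on the desired accuracy nor on the reward noise. One trajectory suffices when transitions are close enough to deterministic. We do not claim that this batch size is necessary. Part 3 concerns a single backup, since $\mathcal Cq$ may exceed $Q^*$.

Table 1 compares the operators.

| Operator | Maximum taken over | Worst fixed-point error |
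|---|---|---|
| Greedy-Step and Highway (Wang et al., 2021; 2024) | exact expectations | $0$ |
| $\mathcal G^N_{\mathcal P}$, by Doob's inequality | one trajectory | at most $\frac{2\sigma}{1-\gamma}\sqrt{h_N}$ |
| $\mathcal G^N_{\mathcal P}$, by Theorem 1 | one trajectory | $\frac{\sigma}{2(1-\gamma)}\sqrt{\ln h_N+O(1)}$ |
| $\mathcal G$ (eq. 2), by Theorem 1 | $K$ batches of size $m$ | $\frac{\sigma\sqrt{K/m}}{2(1-\gamma)}\big(\sqrt\Lambda+O(1)\big)$ |
| $\mathcal C$ (eq. 5), by Theorem 6 | one batch, given $\mathcal B^1q$ | $0$ |

Table 1: Fixed-point errors in stochastic MDPs.

## 5 Conclusion

We determined how far the fixed point of greedy multi-step value iteration can lie from $Q^*$, including the leading constant. The dependence on the lookahead is only the square root of a logarithm, although the loss of the greedy policy can be quadratic in $1/(1-\gamma)$. The same analysis gives an asymptotically minimal reward penalty against overestimation, and a centered operator that converges to $Q^*$ with a fixed batch size. Our results concern tabular operators with fresh trajectories. Replay of a fixed dataset and function approximation remain to be studied.

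## References

[GM] Anonymous. Greedy multi-step off-policy reinforcement learning. Manuscript under double-blind review.

A. A. Abraham, L. X. Shi, and C. Finn. Long-horizon Q-learning: Accurate value learning via n-step inequalities. arXiv:2605.05812, 2026.

D. P. Bertsekas and H. Yu. Q-learning and enhanced policy iteration in discounted dynamic programming. *Mathematics of Operations Research*, 37(1):66–94, 2012.

L. E. Dubins and L. J. Savage. A Tchebycheff-like inequality for stochastic processes. *Proceedings of the National Academy of Sciences*, 53, 1965.

A. Ghanem and M. Ghogho. Upper-expectile multi-step Q-learning for off-policy reinforcement learning. arXiv:2608.02034, 2026.

M. B. Haugh and L. Kogan. Pricing American options: A duality approach. *Operations Research*, 52, 2004.

F. S. He, Y. Liu, A. G. Schwing, and J. Peng. Learning to play in a day: Faster deep reinforcement learning by optimality tightening. In *ICLR*, 2017.

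J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49, 1962.

H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. In *ICLR*, 2024.

L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 12, 2002.

S. Thrun and A. Schwartz. Issues in using function approximation for reinforcement learning. In *Connectionist Models Summer School*, 1993.

Y. Wang, Q. Wu, P. He, and X. Tan. Greedy-step off-policy reinforcement learning. arXiv:2102.11717, 2021.

Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan, and J. Schmidhuber. Highway reinforcement learning. arXiv:2405.18289, 2024.

R. Wright, S. Loscalzo, P. Dexter, and L. Yu. Exploiting multi-step sample trajectories for approximate value iteration. In *ECML PKDD*, 2013.

## A Theorem Proofs

**Proof of Lemma 1:** Each $G^n_q$ is nondecreasing and $\gamma$-Lipschitz in $q$. Averages, suprema and expectations preserve both properties. Keeping one pair $(i,n)$ in eq. 2 gives $\mathcal Gq\ge\mathcal B^n_{\mathcal P_i}q$.

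In particular $\mathcal GQ^*\ge\mathcal B^1Q^*=Q^*$, so the iterates from $Q^*$ increase to $\widehat Q$. If $\mathcal Gq\le q$, the iterates from $q$ decrease to $\widehat Q$. □

**Proof of Lemma 2:** Put $X_j=W_j-cA_j$, $X_j^*=\max_{0\le i\le j}X_i\ge0$ and $\alpha_j=A_j-A_{j-1}$. Then

$$X^*_j-X^*_{j-1}=(W_j-W_{j-1}-y_j)^+,\qquad y_j=c\alpha_j+X^*_{j-1}-X_{j-1}.$$

The variable $y_j$ is determined before block $j$, and

$$y_j\ge\max\{c\alpha_j,\ cA_j-W_{j-1}\}.$$

The increment $W_j-W_{j-1}$ has conditional second moment at most $\omega^2v_j$. Since $(w-y)^+\le w^2/(4y)$ for $y>0$,

$$\mathbb E(X^*_j-X^*_{j-1})\le\frac{\omega^2v_j}4\,\mathbb E\frac1{y_j}. \tag{10}$$

For $0<\beta_0\le\beta$ and real $w$, we claim that

$$\frac1{\max\{\beta_0,\beta-w\}}\le\frac1\beta+\frac w{\beta^2}+\frac{w^2}{\beta_0\beta^2}.$$

For $w\le\beta-\beta_0$, this follows from the identity

$$\frac1{\beta-w}=\frac1\beta+\frac w{\beta^2}+\frac{w^2}{(\beta-w)\beta^2}.$$

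For larger $w$, the left side of the claim is constant and the right side is increasing.

Apply the claim with $\beta_0=c\alpha_j$, $\beta=cA_j$ and $w=W_{j-1}$. Since $\mathbb EW_{j-1}=0$ and $\mathbb EW_{j-1}^2\le\omega^2A_j$,

$$\mathbb E\frac1{y_j}\le\frac1{cA_j}+\frac{\omega^2}{c^3\alpha_jA_j}.$$

Summing eq. 10, with monotone convergence if $\mathcal N$ is infinite, gives

$$\mathbb E\sup_jX_j\le\frac{\omega^2\Lambda}{4c}+\frac{\omega^4}{4c^3}\sum_j\frac{v_j}{\alpha_jA_j}.$$

To bound the last sum, write $n=n_{j-1}$. We have $v_j\ge\gamma^{2n}$ and $A_j\ge\gamma(1-\gamma^n)/(1-\gamma)$. Hence

$$\frac{v_j}{\alpha_j}\le\gamma^n=\gamma^{2n}+\gamma^n(1-\gamma^n)\le v_j+(1-\gamma)\gamma^{n-1}A_j.$$

Divide by $A_j$ and sum over $j$. The values $n_{j-1}$ are distinct positive integers, so the sum is at most $\Lambda+1$. □

**Proof of Lemma 3:** Here $A_t=\gamma h_t$ and $v_t=\gamma^{2t}$. Use $\gamma^{t-1}=h_t-h_{t-1}$ and $\gamma^t=1-(1-\gamma)h_t$ to obtain

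$$\Lambda=S-(1-\gamma)h_{N-1},\qquad S=\sum_{t=1}^{N-1}\frac{h_t-h_{t-1}}{h_t}.$$

The first term of $S$ is 1, and each later term is at most $\ln(h_t/h_{t-1})$. So $S\le1+\ln h_{N-1}$.

Every term is at least $(h_{t+1}-h_t)/h_t\ge\ln(h_{t+1}/h_t)$. So $S\ge\ln h_N$. Finally, $0\le(1-\gamma)h_{N-1}\le1$. □

**Proof of Theorem 2:** The mean of $\max(\delta,-u)$ is continuous in $u$. It is nonnegative at $u=0$ and equals $-\Delta\le0$ for large $u$. So a suitable $u$ exists, and monotonicity in $u$ makes $\xi$ unique almost surely.

Clipping is 1-Lipschitz, so $\mathbb E\xi^2=\operatorname{Var}\xi\le\operatorname{Var}\delta\le\sigma^2$. Also, $\xi=0$ almost surely if and only if $\delta\le0$ almost surely.

1) For $K=1$, the proof of the upper bound uses only the mean of $\varepsilon_0$. At times $t\ge1$ it uses only that $\varepsilon_t\ge\delta_t$, that $\varepsilon_t$ is conditionally centered, and the bound on its conditional variance. All pairs visited at these times are enterable. We may therefore use $\xi_t$ and $\sigma_+$ in place of $\varepsilon_t$ and $\sigma$.

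2) Sufficiency follows from part 1. For necessity, suppose that $\delta>0$ with positive probability at $(s_1,a_1)$, where $s_1$ is a possible successor of $(s,a)$. Let the behavior choose $a_1$ at $s_1$. Write $\bar\delta_1$ for the batch average of $\delta_1$. Keeping the step sizes 1 and 2 and using eq. 1 gives

$$(\mathcal GQ^*-Q^*)(s,a)\ge\gamma\,\mathbb E(\bar\delta_1)^+.$$

With positive probability all $m$ trajectories have $\delta_1>0$. The right side is therefore positive, and $Q^*$ is not a fixed point. □

**Proof of Theorem 3:** Here $\nu=\sigma/\sqrt m$ and $R\ge D/(m\nu)$.

*Upper bound.* Theorem 1 and Lemma 3 give $2(1-\gamma)\|\widehat Q-Q^*\|/\nu\le\sqrt{\ln h_N+5}$. It remains to prove a bound in terms of $R$. Put

$$\theta=\frac1{R\nu},\qquad \Theta=2R\ln R,\qquad c_1=\frac\nu2\sqrt{\ln\Theta+5}\ \ge\nu,\qquad M_t=\sum_{i=1}^t\gamma^{i-1}\bar\varepsilon_i.$$

Then $W_t-c_1A_t=\gamma(M_t-c_1h_t)$. We split the times according to whether $h_t\le\Theta$.

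The times with $h_t\le\Theta$ correspond to an initial segment of $\mathcal N$ whose $\Lambda$ is at most $1+\ln\Theta$, by Lemma 3. Lemma 2 and the computation in eq. 7 bound the expected supremum over these times by $c_1$.

For the other times, use $e^z\le1+z+z^2$ for $z\le1$. This applies to each trajectory's contribution to $\theta(M_t-M_{t-1})$, because $\theta D/m\le1$. It follows that $\exp(\theta M_t-\theta^2\nu^2h_t)$ is a nonnegative supermartingale starting at 1.

Let $U=\sup_t(M_t-\nu h_t/2)$. Since $\theta\nu^2\le\nu/2$, the maximal inequality for nonnegative supermartingales gives $\Pr(U>y)\le e^{-\theta y}$. Thus the times with $h_t>\Theta$ contribute at most

$$\mathbb E\big(U-\nu\Theta/2\big)^+\le\theta^{-1}e^{-\theta\nu\Theta/2}=\nu.$$

Consequently $\mathbb E\sup_t(W_t-cA_t)\le c$ for $c=c_1+\nu$. The argument of eq. 6 now gives $\widehat Q\le Q^*+c/(1-\gamma)$, and

$$2c/\nu=\sqrt{\ln(2R\ln R)+5}+2=\sqrt{\ln R}+O(1).$$

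*Lower bound.* Put $L'=L/(2\sqrt{\ln L+9})$. If $L'<1$, then $L$ is bounded by an absolute constant and there is nothing to prove. Otherwise $L\ge6$, so $R=D/(m\nu)$.

Let $T$ be the largest integer with $h_T\le L'$. Then $1\le T<N$ and $\gamma^T=1-(1-\gamma)h_T\ge\frac12$. Use the MDP of Theorem 1 for the segment $\{1,\dots,T+1\}$. By Lemma 3, its parameter $\Lambda'$ satisfies

$$\ln L'-1\le\Lambda'\le\ln L+1.$$

At a state $t\le T$, the noise is bounded in absolute value by

$$\gamma^{-t}mu_t\le2m\nu\sqrt{\Lambda'+8}\;h_T\le m\nu L\le D.$$

This MDP is therefore admissible, and it has

$$2(1-\gamma)\|\widehat Q-Q^*\|/\nu\ge\sqrt{(\ln L'-9)^+}=\sqrt{\ln L}-O(1).\qquad\square$$

**Proof of Theorem 4:** For $a=\widehat\pi(s)$, Theorem 1 gives $Q^*(s,a)\ge\widehat Q(s,a)-b_+\ge V^*(s)-b_+$. Every action of $\widehat\pi$ thus has gap at most $b_+$. Summing discounted gaps proves the upper bound.

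For the lower bound, assume $\sigma>0$ and take the MDP of Theorem 1, with reset value $b>0$. Add an absorbing state $\bot$ with zero rewards, and a state $s^\circ$ with two actions:

- *Gamble* pays 0 and moves to state 1 or to $\bot$ with equal probabilities.
- *Stay* pays $-b/8$ and returns to $s^\circ$.

The behavior gambles at $s^\circ$. We still have $V^*=0$, and the new pairs have no Bellman noise. The old states form a closed set, so their values under $\widehat Q$ are unchanged. Likewise $\widehat Q(\bot,\cdot)=0$.

Conditional on reaching state 1, a gamble has the same returns as a reset. Hence $\widehat Q(s^\circ,\text{gamble})=b/2$.

For a trajectory that begins with *stay*, choose step size 2 if $s_2=1$, and step size 1 otherwise. Since $\gamma\ge0.9$,

$$\widehat Q(s^\circ,\text{stay})\ge-\frac b8+\frac{\gamma^2b}2+\frac{\gamma b}4\ge0.505\,b>\frac b2.$$

So $\widehat\pi$ stays at $s^\circ$ forever and loses $b/(8(1-\gamma))$. Finally, $b\ge b_-$ for finite $N$. For $N=\infty$, take the supremum over initial segments. □

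**Proof of Theorem 5:** If $Q^{(k)}\le Q^*$, monotonicity and Theorem 1 give

$$Q^{(k+1)}\le\mathcal G_k(Q^*+b_k)-b_k\le Q^*.$$

Also $Q^{(k)}\ge Q^*-d_k$. For each $n\in\mathcal N$, Lemma 1 and eq. 1 give

$$Q^{(k+1)}\ge\max_i\mathcal B^n_{\mathcal P_i}(Q^*+b_k-d_k)-b_k\ge Q^*-\rho_k(n)+\gamma^n(b_k-d_k)-b_k.$$

This is the stated recursion. For $n=1$ it reads $d_{k+1}\le\gamma d_k+(1-\gamma)b_k$, so $b_k\to0$ implies $d_k\to0$. □

**Proof of Theorem 6:** Since $\mathbb E\widetilde G^n_q=\mathbb EG^n_q$,

$$\mathcal Cq\ge\mathcal B^n_{\mathcal P}q\qquad\text{for every }n\in\mathcal N. \tag{11}$$

1) If $\mathcal B^1q\le q$, every bracket in eq. 5 is nonpositive, so $\mathcal Cq=\mathcal B^1q$. This gives $\mathcal CQ^*=Q^*$. Conversely, if $\mathcal Cq=q$, then eq. 11 gives $\mathcal B^1q\le q$. Hence $q=\mathcal Cq=\mathcal B^1q$, and $q=Q^*$.

For the remaining parts, put $d=\|q-Q^*\|$. By part 1 we may assume $d>0$. Let

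$$f=V_q-V^*,\qquad \zeta_t=\gamma\big(\mathbb E[f(s_{t+1})\mid s_t,a_t]-f(s_{t+1})\big).$$

Then $\|f\|\le d$ and $\mathcal B^1q(s_t,a_t)=Q^*(s_t,a_t)+\gamma f(s_{t+1})+\zeta_t$. Substituting in eq. 5 and telescoping gives

$$\widetilde G^n_q=Q^*(s,a)+\gamma^nf(s_n)+\zeta_0+\sum_{t=1}^{n-1}\gamma^t\big(\zeta_t-\Delta(s_t,a_t)\big). \tag{12}$$

The batch averages $\bar\zeta_t$ are martingale differences with conditional variances at most $\omega^2=\kappa d^2/m$. Put $W_j=\sum_{t=1}^{n_j-1}\gamma^t\bar\zeta_t$.

2) Let $c=(1-\gamma)d$. The assumption on $m$ says that $\omega^2\le2c^2/(\Lambda+4)$. By eqs. 12 and 4 and Lemma 2,

$$\mathcal Cq-Q^*\le\gamma d+\mathbb E\sup_j(W_j-cA_j)\le\gamma d+c\Big[\frac{\Lambda}{2(\Lambda+4)}+\frac{\Lambda+1}{(\Lambda+4)^2}\Big]\le\frac{1+\gamma}2\,d.$$

In the other direction, eq. 11 with $n=1$ gives $\mathcal Cq-Q^*\ge-\gamma d$.

3) Under optimal behavior, eqs. 11 and 1 give $\mathcal Cq-Q^*\ge-\gamma^nd$. Since $q\le Q^*$, we have $f\le0$. Eq. 12 and Doob's $L^2$ inequality then give

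$$\mathcal Cq-Q^*\le\mathbb E\sup_jW_j\le2\omega\Big(\sum_{t\ge1}\gamma^{2t}\Big)^{1/2}\le2d\sqrt{\frac{\kappa}{m(1-\gamma)}}.\qquad\square$$
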